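# Short Proofs for Ride-Hailing with Autonomous Vehicles and Strategic Drivers: The Bi-level Theorem and the Two-Region 20% Bound at Zero Driving Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Wu, Dimakis and Courcoubetis (2024) study a ride-hailing platform that owns autonomous vehicles (AVs) and collects a commission rate $R$ from conventional vehicles (CVs) with strategic drivers. They identify the equilibria of this system with the solutions of a bi-level problem. They then show that, with two regions and zero driving cost, dispatching the AVs first loses at most 20% of the optimal profit. We give short, self-contained proofs of both results. The bi-level theorem is proved for any network and driving cost, provided the drivers can earn a positive profit, as its logarithmic formulation requires. Our proof of the 20% bound computes neither an optimal policy nor a driver equilibrium. It tests one first-order inequality on a few explicit flows. The same proof shows that the exact worst-case loss, for two regions and zero driving cost, is $R/(3+2\sqrt{2-R})$. A three-region example with asymmetric travel times disproves the conjecture that the 20% bound holds in every network.

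*Key words:* ride-hailing, mixed fleets, strategic drivers, bi-level optimization, performance guarantee

## 1. Introduction

A platform with a mixed fleet can tell its AVs where to go, but it influences its CVs only through the demand it shows them. Drivers may prefer queuing for good trips to driving empty toward unserved customers. It can therefore pay to leave the good trips to the drivers and send the AVs elsewhere.

Gao et al. (2024) formalize this trade-off in a fluid model and obtain two principal results. Their Theorem 1 says that mixed-fleet equilibria correspond to solutions of a non-convex bi-level problem $\mathcal{OPT}$. Their Proposition 7 concerns the *AV-first* policy, which optimizes the AVs alone and gives the remaining demand to the CVs. It says that the worst-case loss of this policy is 20% in two-region networks with zero driving cost.

Their proof of the 20% bound searches for the worst instance. It begins with networks in which all customers share one destination, and relies on a classification of the optimal policy into five regimes (their Appendix G). It then maximizes the loss over the commission rate, the CV fleet, the AV fleet and the travel times in turn. General two-region networks are treated by analogy (their Appendix I). We show that the classification and the search can both be dropped.

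**Results and Contributions.** We prove both results from the definitions. The only outside tools are the standard optimality conditions for concave maximization under linear constraints.

- We observe that the drivers' best-response condition is itself the first-order condition of a concave function on a cone. This gives both directions of the equilibrium characterization at once, with no multipliers for flow balance or fleet size. The bi-level theorem follows whenever the drivers can earn a positive profit (Theorem 1).
- Our main simplification is the proof of the 20% bound for two regions and zero driving cost (Theorem 2). We compare AV-first directly with an arbitrary feasible policy, which may hide demand or cause repositioning in either direction. The constant comes from $a(R-a)\le R^2/4$.
- Two further statements, not needed for these proofs, follow with little extra work. One is the exact two-region loss for each $R$ at zero driving cost (Corollary 1). The other is a three-region counterexample, with asymmetric travel times, to Conjecture 1 of Gao et al. (Proposition 2).

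**Related Literature.** Two lines of work are relevant: i) fluid models of ride-hailing with strategic drivers, and ii) efficiency bounds for nonatomic games.

In the first line, Afèche et al. (2023) study platform control of strategic drivers in two locations, and Benjaafar et al. (2025) study how such drivers respond to AVs. The closest work is Gao et al. (2024), from which we take the model and the two statements. We know of no other proof of their 20% bound. Our parameters $B$ and $\gamma$ come from their splitting of a two-region network into two service cycles, and our tight example adapts their Example 1.

In the second line, Courcoubetis and Dimakis (2020, 2023) introduced the logarithmic program that describes the drivers, and the strict-concavity argument for uniqueness that we repeat below. Our Lemma 1 is a form of the tangent inequality behind their price-of-anarchy bound of 2. Testing a variational inequality on a chosen flow and finishing with a quadratic estimate is a familiar method in selfish routing (Correa et al. 2004). What we add is the choice of test flows and the comparison of equilibria under two different revealed demands.

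**Plan for the Paper.** Section 2 sets up the model, and Section 3 treats the drivers' equilibrium. Section 4 states the bi-level theorem, and Section 5 states the bounds for AV-first. Section 6 concludes. Proofs longer than a few lines are in the Appendices.

## 2. System Model

There are $L$ regions, a mass $M\ge0$ of AVs and a mass $N>0$ of CVs. Customers from $i$ to $j$ arrive at rate $b_{ij}$. Put $b_i=\sum_j b_{ij}$ and $q_{ij}=b_{ij}/b_i$. If $b_i=0$, row $i$ of $q$ is any probability vector.

Driving empty from $i$ to $j$ takes time $t_{ij}$, with $t_{ii}=0$ and $t_{ij}>0$ for $i\ne j$. A customer trip from region $\alpha$ has mean duration $s_\alpha$. Gao et al. take $s_\alpha=\sum_j q_{\alpha j}t_{\alpha j}$, and their examples also give positive duration to trips inside a region. To cover both cases we assume only that $s_\alpha\ge0$, with $s_\alpha>0$ when $q_{\alpha\alpha}<1$.

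Let $x_{i\alpha}\ge0$ be the rate at which vehicles that become empty in $i$ take their next customer in $\alpha$. The pickup rates are $y_\alpha(x)=\sum_i x_{i\alpha}$. We call $x$ a *flow* if
$$\sum_\alpha x_{i\alpha}=\sum_j y_j(x)\,q_{ji}\qquad\text{for all } i.$$
The flows form a polyhedral cone $X$. The mass of vehicles carrying a customer and the mass of moving vehicles are, respectively,
$$S(x)=s\cdot y(x),\qquad T(x)=S(x)+\sum_{i,\alpha}t_{i\alpha}x_{i\alpha}.$$
Thus $S\le T$, with equality exactly when nobody drives empty.

Customers pay $p>0$ per unit of trip time, driving costs $c\ge0$ per unit of time, and the commission rate is $R\in(0,1)$. An AV flow earns the platform $P=pS-cT$. A CV flow earns the platform $pRS$ and earns the drivers
$$U=p(1-R)S-cT.$$
We call a demand vector $d$ *viable* if some flow $z$ has $y(z)\le d$ and $U(z)>0$.

## 3. CV Equilibrium

### 3.1. Problem Formulation

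Given waiting times $w\in\mathbb R^L_+$, a flow $z$ occupies a mass $T(z)+w\cdot y(z)$ of vehicles, by Little's law. A *best response* to $w$ is a flow that maximizes $U$ among the flows occupying mass exactly $N$.

**Definition 1 (CV equilibrium).** A pair $(x,w)$ is a CV equilibrium for the revealed demand $d$ if i) $x$ is a best response to $w$, ii) $y(x)\le d$, and iii) $w\cdot(d-y(x))=0$.

For viable $d$, consider the concave program
$$\mathcal{CV}(d):\qquad \max\ \{\,N\log U(z)-T(z)\ :\ z\in X,\ y(z)\le d\,\},$$
where the logarithm of a nonpositive number is $-\infty$. The feasible set is compact, so a solution exists.

Call $(x,w)$ a *primal-dual solution* if $x$ is optimal and $w\ge0$ is a Lagrange multiplier for $y(z)\le d$. Equivalently, $U(x)>0$, conditions ii) and iii) hold, and $x$ maximizes $N\log U(z)-T(z)-w\cdot y(z)$ over $X$. Since the constraints are linear, every optimal $x$ has such a multiplier (Bertsekas 1999, Section 3.4).

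**Proposition 1 (CV equilibrium characterization).** *Let $b$ be viable and $0\le d\le b$. A pair $(x,w)$ is a CV equilibrium for $d$ if and only if it is a primal-dual solution of $\mathcal{CV}(d)$.*

Appendix A contains the proof.

### 3.2. Properties of the Solutions of $\mathcal{CV}(d)$

All solutions of $\mathcal{CV}(d)$ have the same $U$, since otherwise the midpoint of two solutions would be strictly better. They therefore have the same $T$, and hence the same $S$. So the commission $\pi(d)=pRS(x)$ does not depend on the solution $x$.

We call any solution a *CV response* to $d$. If $d$ is not viable, the drivers serve nobody: the response is $x=0$ and $\pi(d)=0$.

The next lemma is all that the 20% bound needs to know about the drivers.

**Lemma 1.** *Let $c=0$, let $x$ be a CV response to $d$, and put $C=S(x)$. Every flow $z$ with $y(z)\le d$ satisfies*
$$S(z)-C\ \le\ \frac CN\,\bigl(T(z)-T(x)\bigr).\tag{1}$$
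*In particular, $C\le T(x)\le N$. If such a flow $z$ has no empty driving, then $C\ge\min\{N,S(z)\}$.*

*Proof.* If $d$ is not viable, then $x=0$ and $S(z)=0$, so all claims hold. Otherwise $C>0$ and the objective is $N\log S-T$ plus a constant. Its derivative at $x$ in the direction $z-x$ is nonpositive, which is (1). Taking $z=0$ gives $T(x)\le N$. If $T(z)=S(z)>C$, then (1) gives $S(z)-C\le (C/N)(S(z)-C)$, so $C\ge N$. ∎

## 4. Mixed-fleet Problem Formulation

Call a tuple $(x^A,w^A,x^C,w^C)$ of flows and nonnegative waiting times *admissible* if $x^C$ is a best response to $w^C$ and
$$y(x^A)+y(x^C)\le b,\qquad T(x^A)+w^A\cdot y(x^A)\le M.$$

**Definition 2 (Mixed-fleet equilibrium).** A mixed-fleet equilibrium is an admissible tuple that maximizes the platform profit $P(x^A)+pRS(x^C)$ among admissible tuples.

**Definition 3 (Bi-level optimization).**
$$\mathcal{OPT}:\qquad\max\ \{\,P(x^A)+\pi(d)\ :\ x^A\in X,\ d\ge0,\ y(x^A)+d\le b,\ T(x^A)\le M\,\}.$$

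The following is Theorem 1 of Gao et al. We make explicit that $b$ is viable. Without this, the logarithm in their lower-level program is undefined at every feasible point, for every revealed demand.

**Theorem 1.** *Let $L$ and $c\ge0$ be arbitrary, and let $b$ be viable.*

1. *If $(x^A,0,x^C,w^C)$ is a mixed-fleet equilibrium, then $(x^A,y(x^C))$ solves $\mathcal{OPT}$, and $(x^C,w^C)$ is a primal-dual solution of $\mathcal{CV}(y(x^C))$.*
2. *If $(x^A,d)$ solves $\mathcal{OPT}$ and $(x^C,w^C)$ is a primal-dual solution of $\mathcal{CV}(d)$, then $(x^A,0,x^C,w^C)$ is a mixed-fleet equilibrium.*

The substance of this theorem is Proposition 1, and that is where our argument is shorter. The remaining step, in Appendix B, matches the feasible points of the two problems as Gao et al. do. We also account for revealed demands that are not viable.

## 5. Properties of $\mathcal{OPT}$

From now on $c=0$. All profits are then proportional to $p$, so we set $p=1$. The quantity $S(x)$ is now the fare revenue of the flow $x$.

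### 5.1. AV-first Policy

**Definition 4 (AV-first).** Choose a flow $\hat x$ that maximizes $S$ subject to $y(\hat x)\le b$ and $T(\hat x)\le M$. Reveal $\hat d=b-y(\hat x)$ to the CVs.

Let $\hat A=S(\hat x)$, and let $\hat C$ be the fare revenue of a CV response to $\hat d$. The policy earns $\hat\Pi=\hat A+R\hat C$. Let $\Pi^*$ be the optimal value of $\mathcal{OPT}$. The *loss* of AV-first is $1-\hat\Pi/\Pi^*$, taken to be zero if $\Pi^*=0$.

### 5.2. Performance Guarantee in Two Regions

**Theorem 2.** *In every two-region network with $c=0$, and for every choice of the AV-first flow,*
$$\Pi^*\le\Bigl(1+\frac R4\Bigr)\hat\Pi .$$
*Hence the loss is at most 20%. No smaller constant holds for all such networks and all $R\in(0,1)$.*

The proof is in Appendix C, and its idea is as follows. Let $\gamma$ be the fraction of time spent with a customer by a vehicle that always returns to the region with excess demand and never waits. If AV-first leaves any fare uncollected, its drivers collect at least $\gamma$ each. A policy that beats it must give the drivers more, so they use up the scarce demand that can be served without repositioning.

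Each extra unit of CV fares then earns the platform $R$ and costs the AVs at least $1-\gamma$. Moreover, the extra fares are at most a fraction $1-\gamma$ of that policy's CV fares. The resulting product $(R-(1-\gamma))(1-\gamma)$ is at most $R^2/4$.

**Example 1.** Fix $a\in(0,1)$. Let $b_{12}=1$, $b_{21}=2$ and $b_{11}=b_{22}=0$. Let $t_{12}=s_1=a$ and $t_{21}=s_2=1-a$, and take $M=a$, $N=1$. Under AV-first the AVs collect $a$, and the CVs collect only $1-a$. The platform can instead leave the round trips to the CVs, who then collect $1$. The AVs serve region 2 alone and collect $a(1-a)$. For $a=1/2$ and $R\to1$, the two profits tend to $1$ and $5/4$.

Keeping one more term in the last step of the proof gives the exact dependence on $R$ (Appendix D).

**Corollary 1.** *For fixed $R\in(0,1)$, the largest loss of AV-first over all two-region networks with $c=0$ and all fleet sizes is*
$$\frac{R}{3+2\sqrt{2-R}}.$$

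For commission rates up to 30%, this is below 5.4%.

### 5.3. Three Regions

Conjecture 1 of Gao et al. asserts the 20% bound for any number of regions when $c=0$. Their model allows $t_{ij}\ne t_{ji}$, and in that generality the conjecture fails.

**Proposition 2.** *Let $c=0$, $R\in(0,1)$ and $\eta>0$. There is a three-region instance in which the AV-first flow is unique and the loss is at least $R/(2+2R)-\eta$. Its travel times are asymmetric and satisfy the triangle inequality. In particular, the loss can exceed 20% whenever $R>2/3$.*

In the example, given in Appendix E, the AVs take the outbound half of a round trip that both fleets could have shared.

## 6. Conclusions

The bi-level theorem and the 20% guarantee both rest on the first-order condition of the drivers' program. With two regions and zero driving cost, that condition and one linear bound on fares determine the worst-case loss of AV-first for every commission rate. With three regions, losses arbitrarily close to 25% or larger occur. We have not determined the worst case over general networks, or whether the 20% bound holds for all networks with symmetric travel times.

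## Appendix A: Proof of Proposition 1

Write $W(z)=T(z)+w\cdot y(z)$. Both notions include conditions ii) and iii) of Definition 1. Both also force $U(x)>0$. For a best response, this holds because some flow has $U>0$ and can be scaled to have $W=N$.

When $U(x)>0$, the remaining requirement of each notion is equivalent to the following statement:
$$\ell(z):=N\,\frac{U(z)}{U(x)}-W(z)\quad\text{is nonpositive on $X$ and vanishes at $x$.}$$

For the best response, $\ell(x)=0$ says that $W(x)=N$. After scaling $z$ to $W(z)=N$, the inequality $\ell(z)\le0$ says that $U(z)\le U(x)$. Flows with $W(z)=0$ have $U(z)=0$ and impose no condition.

For the primal-dual solution, $\ell$ is the derivative at $x$ of the concave function $N\log U-W$. The statement is the necessary and sufficient first-order condition for $x$ to maximize this function over the cone $X$. ∎

## Appendix B: Proof of Theorem 1

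In an admissible tuple, $(x^C,w^C)$ is a CV equilibrium for $d=y(x^C)$, because conditions ii) and iii) then hold trivially. By Proposition 1 it is a primal-dual solution of $\mathcal{CV}(d)$. So $(x^A,d)$ is feasible for $\mathcal{OPT}$ and has the same profit.

Conversely, let $(x^A,d)$ be feasible for $\mathcal{OPT}$ with $d$ viable. Take any primal-dual solution $(x^C,w^C)$ of $\mathcal{CV}(d)$. By Proposition 1, $(x^A,0,x^C,w^C)$ is admissible, and it has the same profit.

A feasible point with $d$ not viable has value $P(x^A)$. For $0<\varepsilon<1$, the feasible point $((1-\varepsilon)x^A,\varepsilon b)$ has viable demand and value at least $(1-\varepsilon)P(x^A)$. So demands that are not viable do not raise the supremum.

The two problems therefore have the same supremum, and the two constructions above carry maximizers to maximizers. ∎

## Appendix C: Proof of Theorem 2

Label the regions so that $b_{12}\le b_{21}$. In C.1 and C.2 we assume $b_{21}>0$, so that $q_{21}>0$ and $s_2>0$. The case $b_{21}=0$ is disposed of in C.3.

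### C.1. A Linear Bound on Fares

Put
$$\kappa=\frac{q_{12}}{q_{21}},\qquad \beta=s_1+\kappa s_2,\qquad B=\beta b_1,\qquad \gamma=\frac{s_2}{s_2+q_{21}t_{12}}\in(0,1).$$
Our labeling says that $b_2\ge\kappa b_1$. For two regions, flow balance is the single equation
$$x_{12}-x_{21}=q_{21}e,\qquad\text{where } e=y_2-\kappa y_1.$$
Now $S-\beta y_1=s_2e$. Since $T\ge S+t_{12}x_{12}$, we also have $T-\beta y_1\ge(s_2+q_{21}t_{12})e$. Hence every flow satisfies
$$S\ \le\ \gamma T+(1-\gamma)\beta y_1,\qquad\text{with equality if }x_{21}=0.\tag{2}$$

Any $y\ge0$ with $e\ge0$ is the pickup vector of the flow $z(y)$ given by
$$z_{11}=y_1,\qquad z_{21}=0,\qquad z_{12}=q_{21}e,\qquad z_{22}=y_2-q_{21}e.$$
This flow attains equality in (2). In particular, $z(y_1,\kappa y_1)$ has no empty driving, and it has $S=T=\beta y_1$.

### C.2. What Each Fleet Collects

**Lemma 2.** *Let $x$ be a CV response to $d$, and put $C=S(x)$.*

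*(a) If $C>\gamma N$, then $C\le\beta y_1(x)$.*

*(b) If $d_2\ge\kappa d_1$ and $C<\min\{N,\,s\cdot d\}$, then $C\ge\beta d_1$ and $C\ge\gamma N$.*

*Proof.* (a) Write $y=y(x)$ and suppose $C>\beta y_1$. Then $y_2>\kappa y_1$, so we may use $z(y_1,\kappa y_1)$ in (1). Together with (2), this gives
$$\frac CN\bigl(T(x)-\beta y_1\bigr)\ \le\ C-\beta y_1\ \le\ \gamma\bigl(T(x)-\beta y_1\bigr).$$
The middle term is positive, so $C\le\gamma N$.

(b) Lemma 1 applied to $z(d_1,\kappa d_1)$ gives $C\ge\min\{N,\beta d_1\}$, so $C\ge\beta d_1$. Next take $z=z(d)$. Subtract (2) for $x$ from the equality (2) for $z$, use $y_1(x)\le d_1$, and then apply (1):
$$\gamma\bigl(T(z)-T(x)\bigr)\ \le\ s\cdot d-C\ \le\ \frac CN\bigl(T(z)-T(x)\bigr).$$
The middle term is positive, so $C\ge\gamma N$. ∎

**Lemma 3.** *If $\hat A<s\cdot b$, then $\hat d_2\ge\kappa\hat d_1$ and*
$$B\le\hat A+\beta\hat d_1,\qquad \gamma M+(1-\gamma)B\le\hat A+(1-\gamma)\beta\hat d_1 .$$

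*Proof.* Write $\hat y=y(\hat x)$. If $M\le B$, a multiple of $z(b_1,\kappa b_1)$ is feasible and has $S=T=M$. So $\hat A=M$ and $\hat x$ has no empty driving. Thus $\hat y_2=\kappa\hat y_1$ and $M=\hat A=\beta\hat y_1=B-\beta\hat d_1$. All three claims follow.

Suppose $M>B$. We have $T(z(b))>M$, because $\hat A<s\cdot b$. By continuity, some flow $z(b_1,y_2)$ with $\kappa b_1\le y_2\le b_2$ has $T=M$. Applying (2) to this flow and to $\hat x$ gives
$$B\ \le\ \gamma M+(1-\gamma)B\ \le\ \hat A\ \le\ \gamma M+(1-\gamma)\beta\hat y_1 .$$
This proves the two displayed inequalities of the lemma. It also forces $\beta\hat d_1=0$, and so $\kappa\hat d_1=0\le\hat d_2$. ∎

### C.3. The Comparison

Take any feasible point $(x^A,d)$ of $\mathcal{OPT}$ and a CV response $x^C$ to $d$. Put $A=S(x^A)$ and $C=S(x^C)$. Its gain over AV-first is
$$\Delta=(A-\hat A)+R(C-\hat C).$$
We must show $\Delta\le R\hat\Pi/4$, so assume $\Delta>0$.

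By the definition of AV-first, $A\le\hat A$. Hence $\hat C<C\le N$ and $\hat A+\hat C<A+C\le s\cdot b$. It follows that
$$\hat C<\min\{N,\ s\cdot\hat d\,\}.$$
If $b_{21}=0$, no customer changes region, so $\hat d$ can be served with no empty driving. This contradicts Lemma 1. Therefore $b_{21}>0$, and Lemmas 3 and 2(b) give
$$\hat C\ge\gamma N,\qquad B\le\hat A+\hat C,\qquad \gamma M+(1-\gamma)B\le\hat A+(1-\gamma)\hat C.\tag{3}$$

Since $C>\hat C\ge\gamma N$, Lemma 2(a) gives
$$C\ \le\ \beta y_1(x^C)\ \le\ B-\beta y_1(x^A).\tag{4}$$
Apply (2) to $x^A$, and then use (4) and (3):
$$A\ \le\ \gamma M+(1-\gamma)(B-C)\ \le\ \hat A-(1-\gamma)(C-\hat C).$$

Write $C-\hat C=aC$. Then $0<a\le1-\gamma$, because $\hat C\ge\gamma N\ge\gamma C$. Therefore
$$\Delta\ \le\ \bigl(R-(1-\gamma)\bigr)aC\ \le\ a(R-a)\,C\ \le\ \frac{R^2}{4}\,C.\tag{5}$$
Finally, (4) and (3) give $RC\le RB\le R(\hat A+\hat C)\le\hat\Pi$. So $\Delta\le R\hat\Pi/4$, and the loss is at most $R/(4+R)<1/5$.

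### C.4. Tightness

In Example 1 we have $\kappa=\beta=1$ and $\gamma=1-a$. The flow $z(a,a)$ has $S=T=M$, so the AV-first flow has no empty driving and has pickups $(a,a)$. Thus $\hat d_1=1-a$, and Lemma 2(a) gives $\hat C\le1-a$.

Alternatively, reveal $d=(1,1)$. The CVs then collect $1$, by Lemma 1. Give the AVs the flow $z(0,a)$, which has $T=a=M$ and $S=a(1-a)$. This policy is feasible, so
$$\hat\Pi\le R+(1-R)a,\qquad \Pi^*\ge R+a(1-a).\tag{6}$$
With $a=1/2$ and $R\to1$, the loss tends to $1/5$. ∎

## Appendix D: Proof of Corollary 1

Put $\rho=1+\sqrt{2-R}$. Then $\rho^2=2\rho+1-R$, which gives the identity
$$R\bigl(R+(1-R)a\bigr)-\rho^2a(R-a)=(R-\rho a)^2.\tag{7}$$
In C.3 we had $C\le B\le\hat A+\hat C$. Hence
$$\hat\Pi\ \ge\ C-\hat C+R\hat C\ =\ \bigl(R+(1-R)a\bigr)C.$$
With (5) and (7), this gives $\Delta\le(R/\rho^2)\hat\Pi$. So the loss is at most
$$\frac{R}{\rho^2+R}=\frac{R}{3+2\sqrt{2-R}}.$$
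For Example 1 with $a=R/\rho$, (6) and (7) give $\Pi^*-\hat\Pi\ge a(R-a)\ge(R/\rho^2)\hat\Pi$. The bound is therefore attained. ∎

## Appendix E: Proof of Proposition 2

Fix $\varepsilon\in(0,1)$. Let $b_{12}=b_{21}=b_{31}=1$, with no other demand. Let $t_{21}=t_{23}=\varepsilon$, and let all other travel times between distinct regions be $1$. The time between distinct regions depends only on the origin, so the triangle inequality holds. Trip durations are $s=(1,\varepsilon,1)$. Take $M=1+\varepsilon$ and $N=1$.

*AV-first.* The flows with no empty driving are the multiples of the flow with $x_{11}=x_{22}=1$ and all other entries zero. That flow has $S=T=M$, so it is the unique AV-first flow. It leaves $\hat d=(0,0,1)$. Every CV trip from 3 to 1 now requires an empty return, so $2\hat C=T\le1$ by Lemma 1. Hence
$$\hat\Pi\le1+\varepsilon+R/2.$$

*A better policy.* Let $z$ be the flow with $z_{11}=z_{23}=1$ and all other entries zero. It has $y(z)=(1,0,1)$, $S(z)=2$ and $T(z)=2+\varepsilon$. Put $\lambda=1/(2+\varepsilon)$. Give the AVs the flow $M\lambda z$ and reveal $d=\lambda y(z)$. This is feasible because $T(\lambda z)=1$ and $(M+1)\lambda=1$.

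Let $C$ be the fare revenue of a CV response $x$ to $d$. Testing (1) on $\lambda z$ and using $T(x)\ge C$ gives $2\lambda-C\le C(1-C)$. Equivalently, $(1-C)^2\le1-2\lambda$. Therefore
$$\Pi^*\ \ge\ 2\lambda M+R\bigl(1-\sqrt{1-2\lambda}\bigr).$$
As $\varepsilon\to0$, the right side tends to $1+R$. So the lower limit of the loss is at least
$$1-\frac{1+R/2}{1+R}=\frac{R}{2+2R},$$
which exceeds $1/5$ exactly when $R>2/3$. ∎
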